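# What a Trained ReLU Network Can Be Reprogrammed to Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial reprogramming makes a frozen network perform a new task by drawing a fixed frame around its input. It works well on trained networks, yet the existing guarantees concern random or hand-designed weights, and the known theorem about training to convergence is negative. We determine the effect of training for two-layer ReLU networks with weight decay, in the large-sample limit. Suppose that the training frames carry Gaussian noise, however faint. Then the regularized risk minimizer can be reprogrammed to approximate a continuous function if and only if that function satisfies every homogeneous constant-coefficient differential equation satisfied by the source task. A generic source task therefore makes the network universal. The positive direction holds at every stationary point of bounded norm that has learned the source task, whatever the width or initialization. A frame of polylogarithmic dimension suffices, and in large frames the program can be smaller than the training noise.

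## 1 Introduction

A network trained for one task can often perform another without any change to its weights. Elsayed et al. (2019) placed small images inside a fixed frame, called an *adversarial program*, and turned ImageNet classifiers into digit classifiers. Under the names model reprogramming and visual prompting, the same operation is now used for transfer learning.

Englert and Lazić (2022) posed the central theoretical question in two parts. Can random networks be reprogrammed, and how does training affect reprogrammability? For the first part, they proved that random two-layer networks can be reprogrammed for certain linear classification tasks. For the second, they proved that training on orthogonally separable data can destroy this ability. This leaves the case seen in practice unexplained. It also leaves open how the source task restricts the new task.

Training with weight decay erases the part of the initialization that the data do not touch, so an explanation cannot rely on leftover random weights. In fact, if the frame is blank during training, then at every stationary point the network ignores the frame completely.

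We show that an arbitrarily small amount of noise in the training frames changes this conclusion, and we identify exactly which functions become available. Let $f^*$ be the log-odds function of the source task.

**Theorem 1.1 (Informal version of Theorems 4.2 and 4.3).** *Train a two-layer ReLU network with weight decay on many examples with faintly noisy frames. A program can make the network approximate a positive multiple of $f$ if and only if*
$$Q(\partial)f^*=0\ \Longrightarrow\ Q(\partial)f=0\qquad\text{for every homogeneous polynomial }Q .$$

Table 1 lists some consequences, which are derived in Section 5. For instance, a network that has only learned a single Gaussian bump can be reprogrammed to approximate any continuous function.

| Source task $f^*$ | Targets that a program can reach |
|---|---|
| Any nonzero Schwartz function | All continuous functions |
| Multi-index, $\varphi(Ax)$ | All continuous functions of $Ax$ |
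| Additive, $\sum_l\varphi_l(x_l)$ | All continuous additive functions |
| Any source, with blank training frames | Only what the network already computes |

*Table 1: The source task determines the reachable targets. Here $\varphi$ and $\varphi_l$ are nonzero Schwartz functions, and $A$ has full row rank.*

## 2 Related Works

We begin with the closest work.

**Theory of adversarial reprogramming.** We compare with Englert and Lazić (2022) in Section 4. Yang et al. (2021) bound the target risk by the source risk plus a distance between representations, and Zheng et al. (2021) relate success to the alignment of input gradients. Neither proves that training produces a network for which a good program exists. Ye et al. (2026) study the learnability of reprogramming through reachability and relabeling. To our knowledge, no earlier work characterizes the functions reachable from a network trained to convergence.

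**Universality of prompts and biases.** Wang et al. (2023) and Petrov et al. (2024) construct transformers that are universal under prompting. Hsu and Lai (2026) prove universality for a prompted attention layer with Gaussian weights. Williams et al. (2025) prove it for random networks in which every hidden bias can be set freely. Our weights are produced by training, and our program may have far fewer coordinates than there are neurons.

**Adversarial examples at stationary points.** Vardi et al. (2022) and Frei et al. (2023) derive adversarial perturbations from the stationarity conditions of margin maximization. Melamed et al. (2023) attack weights that remain at their initial values because the data lie in a subspace. Haldar et al. (2024) observe that off-manifold components of the training data create weights that survive convergence and act as biases under an attacker's control. They flip predictions with a signed sum of those components. Lemma C.4 uses this mechanism, with coefficients chosen to prescribe the biases of all neurons at once.

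**Infinite-width networks and ridge functions.** We represent networks by measures, following Bach (2017). The uniqueness statement in Lemma C.1 is a form of the one in Ongie et al. (2020). The link between spans of ridge functions and vanishing polynomials, used in Lemma C.2, is due to Vostrecov and Kreines (1961) and Lin and Pinkus (1993).

## 3 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\sigma(t)=\max(t,0)$, and $\operatorname{sig}(t)=1/(1+e^{-t})$. For $x\in\mathbb R^d$ let $\tilde x=(x,1)$, and let $\mathbb S$ be the unit sphere of $\mathbb R^{d+1}$. Inputs of the new task lie in the ball $K=\{\|x\|\le R\}$, where $R>0$ is arbitrary and fixed. The uniform norm on $K$ is $\|\cdot\|_K$. All limits, including $O_P$ and $o_P$, are as $n\to\infty$.

### 3.1 Data

The source task has $n$ independent examples $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ from a fixed distribution with
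$$\Pr(y=1\mid x)=\eta(x)=\operatorname{sig}(f^*(x)).$$
The network sees $(x_i,\zeta_i)\in\mathbb R^{d+g}$. The *frames* $\zeta_i\sim N(0,\tau^2I_g)$ are independent of each other and of the examples.

### 3.2 Data Interpretation

The frame models background pixels that contain only sensor noise. To reprogram the network, we replace the frame by one vector $p\in\mathbb R^g$, used for all inputs $x$. No weight is changed, the input $x$ is not transformed, and no output layer is learned.

### 3.3 Neural Network

The model is a two-layer ReLU network of width $m$,
$$F_\theta(x,p)=b_0+\sum_{j=1}^m v_j\,\sigma(w_j\cdot x+b_j+z_j\cdot p).$$
It is trained with the logistic loss $\ell(y,t)=\log(1+e^t)-yt$ and weight decay on all parameters except the output bias:
$$J(\theta)=\frac1n\sum_{i=1}^n\ell\big(y_i,F_\theta(x_i,\zeta_i)\big)+\lambda N(\theta),\qquad N(\theta)=\frac12\sum_{j=1}^m\big(v_j^2+\|w_j\|^2+b_j^2+\|z_j\|^2\big).$$
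Its error on the source task is $\operatorname{err}(\theta)=\mathbb E_x|F_\theta(x,0)-f^*(x)|$.

### 3.4 Expression for Network Parameters

Let $r_i=y_i-\operatorname{sig}(F_\theta(x_i,\zeta_i))$. We call $\theta$ *stationary* if there are subgradients $\phi_{ij}\in[0,1]$ of $\sigma$ at $w_j\cdot x_i+b_j+z_j\cdot\zeta_i$ such that, for all $j$,
$$\lambda\,(w_j,b_j,z_j)=\frac{v_j}{n}\sum_i r_i\phi_{ij}\,(x_i,1,\zeta_i),\qquad \lambda v_j=\frac1n\sum_i r_i\,\sigma(w_j\cdot x_i+b_j+z_j\cdot\zeta_i).\tag{1}$$
Every Clarke critical point of $J$ satisfies (1). This covers all local minimizers, as well as the limit points of bounded subgradient trajectories with standard step sizes (Davis et al., 2020).

### 3.5 Programs as Biases

A program adds $z_j\cdot p$ to the bias of neuron $j$. If $\tau=0$, then (1) forces $z_j=0$, and programs have no effect. If $\tau>0$, then $z_j$ records which training examples activate neuron $j$. To use this record, we associate with each bounded measurable $\chi:\mathbb R^d\to\mathbb R$ the program
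$$p[\chi]=\frac{\lambda}{\tau^2g}\sum_{i=1}^n a_i\zeta_i,\qquad a_i=\chi(x_i)\,\frac{y_i-\eta(x_i)}{\eta(x_i)(1-\eta(x_i))}.\tag{2}$$
This program does not depend on the trained weights.

### 3.6 Assumptions

**Assumption 3.1.**

* **(A1)** The input $x$ has an almost everywhere positive density and $\mathbb E\|x\|^2<\infty$. For some $C_0$, $\Pr(|u\cdot\tilde x|\le t)\le C_0t$ for all $u\in\mathbb S$ and $t>0$.
* **(A2)** The source $f^*$ is bounded, differentiable and not constant. It has the form $f^*(x)=b+\int_{\mathbb S}\sigma(u\cdot\tilde x)\,d\mu(u)$ for a finite signed measure $\mu$.
* **(A3)** The parameters $\lambda,\tau>0$ and $g$ depend on $n$, with $\lambda\to0$, $\lambda\sqrt n\to\infty$, $g/\log n\to\infty$ and
$$\delta:=\frac{\tau}{\lambda}\max\Big\{(n/g)^{3/2},\,(g/n)^{1/2}\Big\}\to0 .$$

Condition (A1) holds for every finite mixture of nondegenerate Gaussians. The representation in (A2) says that an infinitely wide network of finite norm computes $f^*$. Condition (A3) places no positive lower bound on the noise level.

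## 4 Main Results

Assumption 3.1 holds throughout. The following space will turn out to be the set of reachable targets.

**Definition 4.1 (Compatible target).** Let $V(f^*)$ consist of all $f\in C(K)$ such that $Q(\partial)f=0$ in the interior of $K$ for every real homogeneous polynomial $Q$ with $Q(\partial)f^*=0$ on $\mathbb R^d$. Derivatives are in the sense of distributions.

We first record that training succeeds on the source task. Minimizers of $J$ exist whenever both labels occur.

**Theorem 4.1.** *Let $m\ge n+1$. There is a constant $B^*$, depending only on $f^*$, such that, uniformly over global minimizers $\theta$ of $J$,*
$$N(\theta)\le B^*+o_P(1)\qquad\text{and}\qquad\operatorname{err}(\theta)=o_P(1).$$

Our main theorem says that learning the source task makes every compatible target available. It requires neither global optimality nor a condition on the width.

**Theorem 4.2.** *Let $f\in V(f^*)$ and $\varepsilon>0$. There is a gain $c>0$, depending only on $f^*,f,\varepsilon$ and $K$, with the following property. For every $B>0$ there are $e_0>0$ and bounded functions $\chi_1,\dots,\chi_L$, independent of $n$, such that with probability tending to one, every stationary $\theta$ with $N(\theta)\le B$ and $\operatorname{err}(\theta)\le e_0$ satisfies*
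$$\min_{l\le L}\ \big\|c^{-1}F_\theta(\cdot,p[\chi_l])-f\big\|_K\le\varepsilon .$$
*These programs satisfy*
$$\|p[\chi_l]\|=O_P\Big(\frac{\lambda\sqrt n}{\tau\sqrt g}\Big),\qquad \|p[\chi_l]\|_\infty=O_P\Big(\frac{\lambda\sqrt{n\log g}}{\tau g}\Big).$$

The gain does not affect predicted labels. Since it is independent of $n$, the reprogrammed network keeps a nonvanishing margin wherever $|f|>2\varepsilon$.

Two choices of parameters illustrate the range of the theorem. Take $\lambda=n^{-1/4}$ in both.

* With $g=\lceil\log^2n\rceil$ and $\tau=n^{-2}$, a frame of polylogarithmic dimension suffices, although the program has large entries.
* With $g=n$ and $\tau=n^{-0.3}$, the program has norm $O_P(n^{0.05})$ and entries $O_P(n^{-0.45}\sqrt{\log n})$. A training frame has norm about $n^{0.2}$ and entries about $n^{-0.3}$, so the program is much smaller than the noise.

For minimizers, no other target is available, however large the program.

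**Theorem 4.3.** *Let $m\ge n+1$. Uniformly over global minimizers $\theta$ of $J$,*
$$\sup_{p\in\mathbb R^g}\ \inf_{f\in V(f^*)}\|F_\theta(\cdot,p)-f\|_K=o_P(1).$$

Call $f\in C(K)$ *reachable* if for every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, every global minimizer has a program $p$ with $\|c^{-1}F_\theta(\cdot,p)-f\|_K\le\varepsilon$. Since $V(f^*)$ is a closed linear subspace of $C(K)$, the three theorems give the characterization.

**Corollary 4.4.** *For $m\ge n+1$, the set of reachable functions is exactly $V(f^*)$. It equals $C(K)$ if and only if $Q(\partial)f^*\neq0$ for every nonzero homogeneous polynomial $Q$.*

**Comparison with Englert and Lazić (2022).** Their positive theorem concerns random weights, width at most the input dimension, and Bernoulli or Gaussian tasks with a linear decision rule. Theorem 4.2 concerns trained weights, any width, and arbitrary continuous targets when the source is generic. Their negative theorem treats one family of source tasks, on which the network collapses to two neuron directions. Theorem 4.3 identifies the obstruction for every source in (A2), and Theorem 4.2 shows that it is the only one. The settings are not nested, since they add the program to the input and train on separable data without weight decay.

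## 5 Examples

**Schwartz sources.** Let $f^*\ne0$ be a Schwartz function. Fourier inversion in polar coordinates writes it as an average of functions $\varphi_\omega(\omega\cdot x)$ over unit vectors $\omega$, where $\widehat{\varphi_\omega}(t)$ is proportional to $|t|^{d-1}\widehat{f^*}(t\omega)$. Both $\varphi_\omega$ and $\varphi_\omega'$ vanish at infinity, and $|\varphi_\omega''(t)|\le C(1+|t|)^{-3}$. Hence $\varphi_\omega(s)=\int\sigma(s-t)\varphi_\omega''(t)\,dt$, and (A2) holds.

If $Q(\partial)f^*=0$, then $Q$ vanishes on the nonempty open set where $\widehat{f^*}\neq0$, so $Q=0$. Thus every continuous target is reachable. In particular, programs approach the Bayes accuracy of every binary task on $K$, because the $\pm1$-valued Bayes classifier can be approximated in probability by continuous functions.

**Structured sources.** Let $f^*(x)=\varphi(Ax)$ as in Table 1. Then $Q(\partial)f^*=0$ exactly when $Q$ vanishes on the row space of $A$. The reachable targets are the continuous functions of $Ax$.

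Next let $f^*(x)=\sum_l\varphi_l(\omega_l\cdot x)$ be a finite sum with pairwise nonparallel $\omega_l$, where each $\varphi_l$ satisfies (A2) in dimension one. This includes additive models and two-layer tanh networks. By Lemma C.2, the reachable targets are the uniform limits of sums with the same directions and arbitrary continuous profiles.

**Universality is generic.** Let $f^*$ be any source and $\varphi\neq0$ a Schwartz function. Suppose that nonzero $Q_1(\partial)$ and $Q_2(\partial)$ annihilate $f^*+t_1\varphi$ and $f^*+t_2\varphi$, with $t_1\ne t_2$. Then their product annihilates $\varphi$, which is impossible. So the source $f^*+t\varphi$ gives a universal network for all but at most one $t\in\mathbb R$.

## 6 Discussion and Conclusion

In our setting, the source task determines the directions of the neurons, and the noise in the frame gives a program control of their biases. The source task therefore matters only through its set of directions, and the differential equations of Definition 4.1 describe precisely what that set rules out.

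**Scope.** The results are asymptotic in $n$ at fixed $d$, and we give no explicit bound on the gain or on the required sample size. Theorem 4.2 assumes that the stationary point has bounded norm and has learned the source. We verify this for global minimizers, and we do not prove that a particular optimizer achieves it. The converse concerns global minimizers and gains that do not vanish with $n$. Deeper networks and noiseless labels remain open.

## A Proof Sketch

1. By (1), the program $p[\chi]$ shifts the normalized bias of a neuron $u\in\mathbb S$ by approximately $\pm\mathbb E[\chi(x)\mathbf 1\{u\cdot\tilde x>0\}]$. As $\chi$ varies, these shifts approximate essentially all odd functions of $u$ (Lemmas C.4 and C.5).
2. A differentiable source is represented by a measure without atoms. A deterministic choice of biases can then imitate a randomized one. A suitable randomization removes the effect of neurons that cancel each other (Lemma C.6).
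3. A bounded source has equal positive and negative mass in each direction. Moving the kinks of these neurons produces any ridge profile in those directions (Lemma C.6). Such ridge functions span a dense subspace of $V(f^*)$ (Lemma C.2).
4. A global minimizer has asymptotically no mass in other directions, and a program cannot rotate a neuron. This gives the converse.

## B Definitions and Shorthands

Let $k=\min(n,g)$. Let $\Xi$ be the $n\times g$ standard Gaussian matrix with rows $\zeta_i/\tau$. For $F:\mathbb R^d\to\mathbb R$ put $\mathcal L(F)=\mathbb E\,\ell(y,F(x))$, and let $\hat{\mathcal L}(F)$ be its empirical version.

**The sphere.** Write $u=(w,b)\in\mathbb S$ and $u_\circ=(0,1)$. Let $H\subset\mathbb S$ be the set where $w\neq0$ and the first nonzero coordinate of $w$ is positive. Then $H$, $-H$ and $\{\pm u_\circ\}$ partition $\mathbb S$. On $H$ put $\omega(u)=w/\|w\|$.

**Networks as measures.** A *triple* $\mathfrak m=(b_0,\mu^+,\mu^-)$ consists of a real number and two finite nonnegative measures on $\mathbb S$. Its *mass* is $(\mu^++\mu^-)(\mathbb S)$. Its *folded measures* on $H$ are $\nu^\pm(A)=\frac12\mu^\pm(A\cup-A)$. For bounded Borel $\beta:\mathbb S\to\mathbb R$, define
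$$G_{\mathfrak m}[\beta](x)=b_0+\int\sigma(u\cdot\tilde x+\beta(u))\,d\mu^+-\int\sigma(u\cdot\tilde x-\beta(u))\,d\mu^- .$$
The Lipschitz constant of this function is at most the mass.

Let $\mathfrak M_M$ be the set of triples with $|b_0|+\text{mass}\le M$. It is compact and metrizable in the weak topology. For continuous $\beta$, the map $\mathfrak m\mapsto G_{\mathfrak m}[\beta]$ is continuous from $\mathfrak M_M$ to $C(K)$, by pointwise convergence and the common Lipschitz bound. The function $\operatorname{Err}(\mathfrak m)=\mathbb E|G_{\mathfrak m}[0](x)-f^*(x)|$ is continuous by dominated convergence. By (A1), it vanishes exactly when $G_{\mathfrak m}[0]=f^*$ on $\mathbb R^d$. Put $\mathcal F_M=\{G_{\mathfrak m}[0]:\mathfrak m\in\mathfrak M_M\}$.

**Normalized neurons.** Take the inner product of the first equation in (1) with $(w_j,b_j,z_j)$ and use the second. This gives $\|(w_j,b_j,z_j)\|=|v_j|$, so $N(\theta)=\sum_jv_j^2$ at a stationary point. Discard the zero neurons and set
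$$s_j=\operatorname{sign}v_j,\qquad \bar u_j=(w_j,b_j)/|v_j|,\qquad\bar z_j=z_j/|v_j|,\qquad u_j=\bar u_j/\|\bar u_j\| .$$
Inequality (5) below shows that $\bar u_j\ne0$ with probability tending to one. We have $F_\theta(x,p)=b_0+\sum_js_jv_j^2\,\sigma(\bar u_j\cdot\tilde x+\bar z_j\cdot p)$. Let $\mathfrak m_\theta$ be the triple with the same $b_0$ and $\mu^\pm=\sum_{j:s_j=\pm1}v_j^2\delta_{u_j}$. Since $\|\bar u_j-u_j\|\le\|\bar z_j\|$,
$$|F_\theta(x,p)-G_{\mathfrak m_\theta}[\beta](x)|\le N(\theta)\max_j\Big(\|\tilde x\|\,\|\bar z_j\|+|\bar z_j\cdot p-s_j\beta(u_j)|\Big).\tag{3}$$
Finally, let $T\chi(u)=\mathbb E[\chi(x)\mathbf 1\{u\cdot\tilde x>0\}]$. This function is continuous on $\mathbb S$ by (A1).

**Classical results.** Besides standard concentration and empirical process inequalities (see Boucheron et al., 2005), we use three facts.

* **(F1)** Let $\nu$ be a finite signed measure on the unit sphere of a Euclidean space. If $\int|u\cdot X|\,d\nu(u)=0$ for all $X$, then the even part of $\nu$ is zero. If $\int\operatorname{sign}(u\cdot X)\,d\nu(u)=0$ for almost all $X$, then its odd part is zero. These statements are the injectivity of the cosine and hemispherical transforms (Groemer, 1996, Section 3.4).
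* **(F2)** Let $\rho$ be a finite measure without atoms, and let $\alpha_l\ge0$ be finitely many measurable functions with sum one. Given finitely many integrable functions, there is a measurable partition $(A_l)$ with $\int_{A_l}h\,d\rho=\int\alpha_lh\,d\rho$ for every $l$ and every given function $h$ (Dvoretzky et al., 1951).
* **(F3)** On a convex open set, every smooth solution of a finite system $Q_l(\partial)f=0$ with constant coefficients is a locally uniform limit of linear combinations of exponential-polynomial solutions. This is the Malgrange–Ehrenpreis approximation theorem (Hörmander, 1990, Section 7.6).

## C Proofs

### C.1 Properties of the Source

**Lemma C.1.**

1. *If $\nu$ is a finite signed measure on $H$ and $x\mapsto\int|u\cdot\tilde x|\,d\nu$ is affine, then $\nu=0$.*
2. *There are unique $b^*$ and $\nu^*$ with $f^*(x)=b^*+\int_H|u\cdot\tilde x|\,d\nu^*$. Every triple with $G_{\mathfrak m}[0]=f^*$ has $\nu^+-\nu^-=\nu^*$.*
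3. *The positive and negative parts of $\|w\|\,d\nu^*$ have the same nonzero image under $\omega$.*
4. *The measure $\nu^*$ has no atoms.*

*Proof.* (1) The function $\Phi(X)=\int|u\cdot X|\,d\nu$ on $\mathbb R^{d+1}$ is even, continuous and positively homogeneous. If $\Phi(x,1)=c_1\cdot x+c_0$, then $\Phi(x,t)=c_1\cdot x+c_0t$ for $t\ge0$. Evenness at $t=0$ gives $c_1=0$, so $\Phi(X)=c_0|u_\circ\cdot X|$. By (F1), the even part of $\nu-c_0\delta_{u_\circ}$ is zero. Restricting it to $H$ gives $\nu=0$.

(2) A triple with $G_{\mathfrak m}[0]=f^*$ exists by (A2). For any such triple, $\sigma(t)=(|t|+t)/2$ gives
$$f^*(x)=c_0+c_1\cdot x+\int_H|u\cdot\tilde x|\,d(\nu^+-\nu^-)$$
for some $c_0,c_1$. Since $f^*$ is bounded,
$$0=\lim_{t\to\infty}f^*(tx)/t=c_1\cdot x+\int_H|w\cdot x|\,d(\nu^+-\nu^-).$$
The first term is odd in $x$ and the second is even, so both vanish. Uniqueness follows from part 1.

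(3) We have just shown that $\int|\omega(u)\cdot x|\,\|w\|\,d\nu^*=0$ for all $x$. The set $\omega(H)$ contains no antipodal pair. Hence (F1) shows that the image of $\|w\|\,d\nu^*$ is zero. Also $\nu^*\ne0$, because $f^*$ is not constant.

(4) Fix $u=(w,b)\in H$ and $x$ with $u\cdot\tilde x=0$. Differentiability and dominated convergence give
$$0=\lim_{t\downarrow0}\frac{f^*(x+tw)+f^*(x-tw)-2f^*(x)}{2t}=\int_{\{u':\,u'\cdot\tilde x=0\}}|w'\cdot w|\,d\nu^*(u').$$
The hyperplane of any other $u'\in H$ meets the hyperplane of $u$ in a relatively null set, which is empty if $d=1$. By Fubini's theorem, we can choose $x$ so that the last integral equals $\|w\|^2\nu^*(\{u\})$. ∎

Let $\pi$ be the common image in part 3, and let $\Omega$ be its support. Then $\omega(u)\in\Omega$ for $|\nu^*|$-almost every $u$. Put $B^*=2|\nu^*|(H)$. Since $|t|=\sigma(t)+\sigma(-t)$, the source is represented by a triple of mass $B^*$ with output bias $b^*$.

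**Lemma C.2.** *The space $V(f^*)$ is the closed span in $C(K)$ of the functions $\varphi(\omega\cdot x)$ with $\omega\in\Omega$ and $\varphi$ continuous.*

*Proof.* Nonzero constant polynomials do not annihilate $f^*$, so let $Q$ be homogeneous of degree $l\ge1$. We first show that $Q(\partial)f^*=0$ if and only if $Q$ vanishes on $\Omega$. For a unit vector $\omega$, we have the distributional identities
$$Q(\partial)[\varphi(\omega\cdot x)]=Q(\omega)\,\varphi^{(l)}(\omega\cdot x),\qquad Q(\partial)^2[\varphi(\omega\cdot x)]=Q(\omega)^2\,\Delta^l[\varphi(\omega\cdot x)].$$
If $Q$ vanishes on $\Omega$, the first identity and Lemma C.1(2) give $Q(\partial)f^*=0$.

Conversely, suppose $Q(\partial)f^*=0$, and put $f_Q(x)=\int Q(\omega(u))^2|u\cdot\tilde x|\,d\nu^*$. The second identity gives $\Delta^lf_Q=0$. Since $f_Q$ is Lipschitz, it is a tempered distribution, and its Fourier transform is supported at the origin. So $f_Q$ is a Lipschitz polynomial, hence affine. Lemma C.1(1) gives $Q(\omega)^2\,d\nu^*=0$, and therefore $Q$ vanishes on $\Omega$.

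The first identity now shows that the closed span lies in $V(f^*)$. For the reverse inclusion, let $f\in V(f^*)$. Dilation and mollification preserve the equations, so we may assume that $f$ is a smooth solution on an open ball containing $K$. By Hilbert's basis theorem, the system is equivalent to a finite one. By (F3), after taking real parts, we may assume that $f$ is the restriction of an entire function. Its Taylor series converges uniformly on $K$. Each homogeneous term of the series is itself a solution, because the operators are homogeneous.

It remains to treat a homogeneous polynomial solution $f$ of degree $l$. On homogeneous polynomials of that degree, $\langle Q,f\rangle=Q(\partial)f$ is an inner product, and $\langle Q,(\omega\cdot x)^l\rangle=l!\,Q(\omega)$. The orthogonal complement of $\operatorname{span}\{(\omega\cdot x)^l:\omega\in\Omega\}$ thus consists of the $Q$ that vanish on $\Omega$. The solution $f$ is orthogonal to all of these, so it lies in the span. ∎

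### C.2 High Probability Statements

With probability tending to one, $\|\Xi\|\le3\sqrt{\max(n,g)}$. We work on this event from now on. By the definition of $\delta$,
$$\tau\|\Xi\|\le3\delta\lambda\,k^{3/2}/n\le3\delta\lambda\sqrt k.\tag{4}$$
At a stationary point, (1) gives $\bar z_j=s_j\tau\,\Xi^\top h/(\lambda n)$, where $h_i=r_i\phi_{ij}\in[-1,1]$. Hence, for every stationary point and every neuron,
$$\|\bar z_j\|\le3\delta .\tag{5}$$

For $F\in\mathcal F_M$ and $u\in\mathbb S$, define $h^{F,u}(x,y)=(y-\operatorname{sig}F(x))\mathbf 1\{u\cdot\tilde x>0\}$.

**Lemma C.3.** *Fix $M$, a bounded measurable function $a(x,y)$ and a sequence $t_n>0$. Let $\gamma\sim N(0,I_n)$ be independent of the examples. Uniformly over $F\in\mathcal F_M$ and $u\in\mathbb S$:*

* **(E1)** $\#\{i:|u\cdot\tilde x_i|\le t_n\}=O_P(nt_n+\log n)$;
* **(E2)** $\sum_i\gamma_ih^{F,u}(x_i,y_i)=O_P(\sqrt{n\log n})$;
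* **(E3)** $\frac1n\sum_i(ah^{F,u})(x_i,y_i)-\mathbb E[ah^{F,u}]=O_P(\sqrt{\log n/n})$;
* **(E4)** $\hat{\mathcal L}(F)-\mathcal L(F)=O_P(n^{-1/2})$.

*Proof.* Slabs have finite VC dimension. By the relative VC inequality, with probability tending to one the empirical frequency of every slab is at most twice its probability plus $O(\log n/n)$. Together with (A1), this gives (E1).

Condition on the examples, and let the multipliers $\gamma_i$ be either Gaussian or Rademacher. The contraction inequality gives
$$\mathbb E\sup_{F\in\mathcal F_M}\Big|\sum_i\gamma_iF(x_i)\Big|\le CM\Big(\sum_i\|\tilde x_i\|^2\Big)^{1/2},$$
and the right side has expectation $O(\sqrt n)$. The loss is 1-Lipschitz, so symmetrization and contraction give (E4).

The vector $(\mathbf 1\{u\cdot\tilde x_i>0\})_i$ takes at most $(n+1)^{d+1}$ values. Fix one. Then $(ah^{F,u})(x_i,y_i)$ is a uniformly bounded, uniformly Lipschitz function of $F(x_i)$. By contraction, $\sup_F|\sum_i\gamma_i(ah^{F,u})(x_i,y_i)|$ has conditional mean $O((\sum_i\|\tilde x_i\|^2)^{1/2})$. Its fluctuations are sub-Gaussian at scale $O(\sqrt n)$, by Gaussian concentration or bounded differences. Maximizing over the patterns adds $O(\sqrt{n\log n})$ to the mean. The Gaussian case with $a=1$ gives (E2). The Rademacher case and symmetrization give (E3). ∎

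**Lemma C.4 (Control of the biases).** *Fix $M$ and a bounded measurable $\chi$. Uniformly over stationary $\theta$ with $N(\theta)+|b_0|\le M$,*
$$\max_j\big|\bar z_j\cdot p[\chi]-s_j\,T\chi(u_j)\big|=O_P\Big(\delta^{1/4}+\sqrt{\log n/k}\Big)=o_P(1).$$
*Moreover, $p[\chi]$ satisfies the norm bounds of Theorem 4.2.*

*Proof.* Let $a\in\mathbb R^n$ be the vector in (2). Its entries are uniformly bounded, since $f^*$ is bounded. Fix $\theta$ and $j$, and put $h_i=r_i\phi_{ij}$. Equations (1) and (2) give
$$s_j\,\bar z_j\cdot p[\chi]=\frac1n\,h^\top\Big(\frac1g\,\Xi\Xi^\top a\Big).\tag{6}$$
The vector $h$ depends on $\Xi$, so we need estimates that are uniform in $h$.

*Step 1: the Gaussian factor.* Condition on the examples. Let $\hat a=a/\|a\|$, or any unit vector if $a=0$. Let $\Pi=I-\hat a\hat a^\top$ and $\xi=\Xi^\top\hat a$. Then $\xi\sim N(0,I_g)$ is independent of $\Pi\Xi$. With an additional independent standard normal $\gamma_0$, the vector $\gamma=\Pi\Xi\xi/\|\xi\|+\gamma_0\hat a$ has conditional law $N(0,I_n)$. It is therefore independent of the examples. Direct substitution gives
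$$\frac1g\,\Xi\Xi^\top a=\kappa_1a+\kappa_2\gamma,\tag{7}$$
where
$$\kappa_1=\frac{\|\xi\|^2-\gamma_0\|\xi\|}{g}=1+O_P(g^{-1/2}),\qquad\kappa_2=\frac{\|a\|\|\xi\|}{g}=O_P\big(\sqrt{n/g}\big).$$
Also $p[\chi]=\lambda\|a\|\,\xi/(\tau g)$, which proves the norm bounds.

*Step 2: removing the frames from $h$.* Let $F=F_\theta(\cdot,0)\in\mathcal F_M$ and $h_i^\circ=h^{F,u_j}(x_i,y_i)$. Then
$$|h_i-h_i^\circ|\le|F_\theta(x_i,\zeta_i)-F(x_i)|+\big|\phi_{ij}-\mathbf 1\{u_j\cdot\tilde x_i>0\}\big|.$$
The vector of first terms has norm at most
$$\sum_{j'}v_{j'}^2\,\tau\|\Xi\bar z_{j'}\|\le N(\theta)\,\tau\|\Xi\|\le3\delta\lambda\sqrt k\,N(\theta).\tag{8}$$
The second term is at most one, and it vanishes unless $|\bar u_j\cdot\tilde x_i|\le|\bar z_j\cdot\zeta_i|$.

Put $t_n=\sqrt\delta\,k/n$. By (4), at most $\tau^2\|\Xi\|^2/t_n^2\le9\delta\lambda^2k$ indices have $|\bar z_j\cdot\zeta_i|>t_n$. For large $n$, (5) gives $\|\bar u_j\|\ge1/2$, so every other index with a nonzero second term has $|u_j\cdot\tilde x_i|\le2t_n$. By (E1),
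$$\|h-h^\circ\|^2=O_P(\sqrt\delta\,k+\log n).$$

*Step 3: conclusion.* We have $\|\kappa_1a+\kappa_2\gamma\|=O_P(n/\sqrt k)$. Replacing $h$ by $h^\circ$ therefore changes (6) by $O_P(\delta^{1/4}+\sqrt{\log n/k})$. By (E2), $\kappa_2\,\gamma^\top h^\circ/n=O_P(\sqrt{\log n/g})$.

For every fixed $F$,
$$\mathbb E\big[(y-\eta(x))(y-\operatorname{sig}F(x))\mid x\big]=\eta(x)(1-\eta(x)).$$
Thus $\mathbb E[ah^{F,u}]=T\chi(u)$ for all $F$ and $u$, where $a(x,y)$ is the function defining the $a_i$. By (E3), $\kappa_1\,a^\top h^\circ/n=T\chi(u_j)+O_P(\sqrt{\log n/k})$. All these bounds are uniform in $\theta$ and $j$. Inserting (7) into (6) completes the proof. ∎

### C.3 Generalization

*Proof of Theorem 4.1.* The vector $(f^*(x_i)-b^*)_i$ lies in $B^*$ times the convex hull of the compact set $\{\pm(\sigma(u\cdot\tilde x_i))_i:u\in\mathbb S\}$. By Carathéodory's theorem, a network with $n+1$ neurons, all $z_j=0$ and $N\le B^*$ agrees with $f^*$ on the sample. So a global minimizer $\theta$ has $J(\theta)\le\hat{\mathcal L}(f^*)+\lambda B^*$.

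The minimizer is stationary, and (8) holds without any bound on $N(\theta)$. Removing the frames thus changes its empirical loss by at most $3\delta\lambda N(\theta)$.

For $t\in[0,1]$ define
$$F_t=(1-t)f^*+tF_\theta(\cdot,0),\qquad N_t=(1-t)B^*+tN(\theta),\qquad b^{(t)}=(1-t)b^*+tb_0 .$$
The function $F_t$ is represented by a triple with output bias $b^{(t)}$ and mass at most $N_t$. The inequality
$$\hat{\mathcal L}(F_t)+\lambda(1-3\delta)N_t\le\hat{\mathcal L}(f^*)+\lambda B^*$$
holds at $t=0$ and $t=1$, and hence for all $t$ by convexity.

Since $\eta$ is bounded away from $0$ and $1$, we have $\mathbb E|F|\le C\mathcal L(F)$ for every $F$. Consequently, there is a constant $C'$ that bounds the absolute output bias of every triple with mass at most $B^*+1$ and risk at most $\mathcal L(f^*)+1$. Fix $M>B^*+1+C'$, and take the largest $t\in[0,1]$ with $N_t+|b^{(t)}|\le M$. By (E4) and $\lambda\sqrt n\to\infty$,
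$$\mathcal L(F_t)-\mathcal L(f^*)+\lambda(1-3\delta)N_t\le\lambda B^*+o_P(\lambda).$$
The source minimizes $\mathcal L$. Hence $N_t\le B^*+o_P(1)$ and $\mathcal L(F_t)-\mathcal L(f^*)=o_P(1)$. With probability tending to one, these bounds give $N_t+|b^{(t)}|<M$, which forces $t=1$.

Finally, because $f^*$ is bounded, the conditional excess logistic risk of $F$ is at least a constant times $\min\{|F-f^*|,|F-f^*|^2\}$. So $\operatorname{err}(\theta)=o_P(1)$. ∎

### C.4 Existence of Programs

**Lemma C.5.** *Let $\mu$ be a finite nonnegative measure on $\mathbb S$. Every bounded, odd Borel function $\beta$ with $\beta(u_\circ)=0$ is a limit in $L^1(\mu)$ of functions $T\chi$ with $\chi$ bounded.*

*Proof.* Approximate $\beta$, in $L^1$ of the symmetrization of $\mu$, by continuous functions with compact support in $\mathbb S\setminus\{\pm u_\circ\}$. Taking odd parts, we may assume that $\beta$ is continuous.

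Let $T_0\chi(u)=\frac12\mathbb E[\chi(x)\operatorname{sign}(u\cdot\tilde x)]$. Suppose that an odd measure $\nu$ annihilates every $T_0\chi$. By Fubini's theorem and (A1), $\int\operatorname{sign}(u\cdot\tilde x)\,d\nu=0$ for Lebesgue almost every $x$. By scaling and oddness, the same holds for almost every $X\in\mathbb R^{d+1}$ in place of $\tilde x$. So $\nu=0$ by (F1).

By the Hahn–Banach theorem, the functions $T_0\chi$ are uniformly dense in the odd continuous functions. Finally, $T\chi=T_0\chi+T_0\chi(u_\circ)$, and the last term tends to $\beta(u_\circ)=0$ as $T_0\chi\to\beta$. ∎

Let $\mathcal C\subset C(K)$ be the convex hull of the functions
$$x\mapsto c_0+\int\psi(\omega)\,|\omega\cdot x-t|\,d\pi(\omega),\qquad c_0\in\mathbb R,\quad|t|\le R,\quad\psi\text{ Borel},\ |\psi|\le1.\tag{9}$$
This set depends only on $f^*$ and $K$.

**Lemma C.6.** *If $G_{\mathfrak m}[0]=f^*$, then the closure of $\{G_{\mathfrak m}[T\chi]:\chi\text{ bounded}\}$ in $C(K)$ contains $\mathcal C$.*

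*Proof.* Call this closure $\mathcal G$. The map $\beta\mapsto G_{\mathfrak m}[\beta]$ is 1-Lipschitz from $L^1(\mu^++\mu^-)$ to $C(K)$. So $\mathcal G$ contains $G_{\mathfrak m}[\beta]$ for every $\beta$ in Lemma C.5.

*Step 1: folding.* Let $\rho$ be the atomless part of $\nu^++\nu^-$. Write the atomless parts of $\nu^\pm$ as $q_\pm\rho$, with $q_++q_-=1$. By Lemma C.1(2) and (4), $\nu^*=(q_+-q_-)\rho$.

Let $\beta$ be a bounded Borel function on $H$. Set it to zero on the atoms of $\nu^++\nu^-$, which form a $\rho$-null set. Extend it to an odd function on $\mathbb S$ that vanishes at $\pm u_\circ$. The expressions $|u\cdot\tilde x\pm\beta(u)|$ are then even in $u$. Expanding $G_{\mathfrak m}[\beta]-G_{\mathfrak m}[0]$ with $\sigma(t)=(|t|+t)/2$ and using Lemma C.1(2), we obtain
$$G_{\mathfrak m}[\beta](x)=b^*+\int_H\Big(q_+|u\cdot\tilde x+\beta|-q_-|u\cdot\tilde x-\beta|+q_0\,\beta\Big)d\rho.\tag{10}$$
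Here $q_0$ is the density of $A\mapsto\frac12[(\mu^++\mu^-)(A)-(\mu^++\mu^-)(-A)]$ with respect to $\nu^++\nu^-$. It satisfies $|q_0|\le1$ and does not depend on $x$ or $\beta$.

*Step 2: mixtures.* Take finitely many bounded Borel functions $\beta_l$ on $H$, and Borel weights $\alpha_l\ge0$ with $\sum_l\alpha_l=1$. We claim that $\mathcal G$ contains the *mixture*
$$\Gamma(x)=b^*+\sum_l\int_H\alpha_l\big(|u\cdot\tilde x+\beta_l|+q_0\beta_l\big)\,d\nu^*.\tag{11}$$
Average the integrand of (10) over the choices $\beta=\beta_l$ with weight $\alpha_lq_+$, and $\beta=-\beta_l$ with weight $\alpha_lq_-$. The coefficients of $|u\cdot\tilde x-\beta_l|$ cancel, since they are $-\alpha_lq_+q_-$ and $\alpha_lq_-q_+$. The coefficient of $|u\cdot\tilde x+\beta_l|$ is
$$\alpha_l(q_+^2-q_-^2)=\alpha_l(q_+-q_-),$$
and this is also the coefficient of $q_0\beta_l$. So the averaged version of (10) is exactly (11).

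Now fix finitely many points $x\in K$. By (F2), we can partition $H$ among the choices $\pm\beta_l$ so that the resulting single function $\beta$ satisfies $G_{\mathfrak m}[\beta]=\Gamma$ at these points. Both functions have Lipschitz constant at most the mass of $\mathfrak m$. Taking finer and finer nets of $K$ proves the claim.

The mixtures form a convex set, because lists of pairs $(\alpha_l,\beta_l)$ can be rescaled and concatenated. Its closure $\mathcal G_0$ is a closed convex subset of $\mathcal G$. It suffices to show that $\mathcal G_0$ contains the functions (9).

*Step 3: constants.* For $x\in K$ and $D\ge R+1$,
$$\tfrac12\big(|u\cdot\tilde x+D|+|u\cdot\tilde x-D|\big)=D.\tag{12}$$
Fix a Borel set $A\subset H$ and $s>0$. Let $\Gamma_t$ be the mixture of $\pm(s/t)\mathbf 1_A$ with equal weights. By (12), $t\Gamma_t\to s\,\nu^*(A)$ uniformly on $K$ as $t\downarrow0$. So for any mixture $\Gamma$,
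$$(1-t)\Gamma+t\Gamma_t\to\Gamma+s\,\nu^*(A).$$
By Lemma C.1(3), $\nu^*(A)$ can have either sign. Hence $\mathcal G_0$ is closed under adding constants.

*Step 4: moving the kinks.* Fix $\psi$ and $t$ as in (9), and let $s^*=d\nu^*/d|\nu^*|\in\{\pm1\}$. Give weight $\alpha_1(u)=\max\{s^*(u)\psi(\omega(u)),0\}$ to $\beta_1(u)=-b-t\|w\|$. Split the remaining weight equally between the constant functions $\pm(R+1)$.

We have $|u\cdot\tilde x+\beta_1|=\|w\|\,|\omega(u)\cdot x-t|$. By (12), all other terms of (11) add up to a constant on $K$. By Lemma C.1(3), the mixture therefore equals a constant plus
$$\int\max(\psi,0)\,|\omega\cdot x-t|\,d\pi-\int\max(-\psi,0)\,|\omega\cdot x-t|\,d\pi=\int\psi(\omega)\,|\omega\cdot x-t|\,d\pi .$$
Step 3 adjusts the constant. ∎

*Proof of Theorem 4.2.* We first choose the gain. Take $\psi$ in (9) to be the indicator of a shrinking neighborhood of $\omega\in\Omega$, and divide by its $\pi$-measure. This shows that the closed span of $\mathcal C$ contains $|\omega\cdot x-t|$ for all $|t|\le R$. Together with constants, these functions span all continuous piecewise linear functions of $\omega\cdot x$ on $K$. By Lemma C.2, the closed span of $\mathcal C$ contains $V(f^*)$.

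The set $\mathcal C$ is convex and symmetric, so its span is $\bigcup_{c>0}c^{-1}\mathcal C$. Choose $c>0$ and $f_0\in\mathcal C$ with $\|c^{-1}f_0-f\|_K\le\varepsilon/2$.

Next we choose the programs. If $N(\theta)\le B$ and $\operatorname{err}(\theta)\le1$, then $|b_0|\le1+\sup|f^*|+B\,\mathbb E\|\tilde x\|$. So $N(\theta)+|b_0|\le M$ for a constant $M$. The sets
$$U_\chi=\big\{\mathfrak m\in\mathfrak M_M:\|G_{\mathfrak m}[T\chi]-f_0\|_K<c\varepsilon/4\big\}$$
are open. By Lemma C.6, they cover the compact set $\{\operatorname{Err}=0\}$. Select a finite subcover $U_{\chi_1},\dots,U_{\chi_L}$. The complement of its union is compact, so $\operatorname{Err}>2e_0$ on that complement for some $e_0\in(0,1]$. None of these choices depends on $n$ or on the data.

Let $\theta$ be stationary with $N(\theta)\le B$ and $\operatorname{err}(\theta)\le e_0$. By (5) and (3) with $p=0$ and $\beta=0$, we have $\operatorname{Err}(\mathfrak m_\theta)\le e_0+O(\delta)\le2e_0$ for large $n$. Hence $\mathfrak m_\theta\in U_{\chi_l}$ for some $l$.

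Apply Lemma C.4 to $\chi_1,\dots,\chi_L$. By (3) and (5), with probability tending to one, all such $\theta$ and all $l$ satisfy
$$\big\|F_\theta(\cdot,p[\chi_l])-G_{\mathfrak m_\theta}[T\chi_l]\big\|_K\le c\varepsilon/4 .$$
For an index with $\mathfrak m_\theta\in U_{\chi_l}$, the triangle inequality gives $\|F_\theta(\cdot,p[\chi_l])-cf\|_K\le c\varepsilon$. The norm bounds were proved in Lemma C.4. ∎

### C.5 Limits of Programs

*Proof of Theorem 4.3.* Let $\mathbb R\Omega$ be the union of the lines spanned by the elements of $\Omega$. It is a closed cone. Define the weakly continuous function
$$\Psi(\mathfrak m)=\int\operatorname{dist}(w,\mathbb R\Omega)\,d(\mu^++\mu^-)(w,b).$$
Suppose that $G_{\mathfrak m}[0]=f^*$ and that $\mathfrak m$ has mass at most $B^*$. Lemma C.1(2) gives $\nu^++\nu^-\ge|\nu^*|$, while $2(\nu^++\nu^-)(H)\le B^*=2|\nu^*|(H)$. Hence $\nu^++\nu^-=|\nu^*|$, and so $\Psi(\mathfrak m)=0$.

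Now let $\theta$ be a global minimizer. By Theorem 4.1, (3) and (5), the triple $\mathfrak m_\theta$ has mass at most $B^*+o_P(1)$ and $\operatorname{Err}(\mathfrak m_\theta)=o_P(1)$. With probability tending to one, it lies in a fixed $\mathfrak M_M$. Compactness of $\mathfrak M_M$ and the previous paragraph give $\Psi(\mathfrak m_\theta)=o_P(1)$, uniformly over minimizers.

Fix any $p\in\mathbb R^g$. In $F_\theta(\cdot,p)$, replace each $w_j$ by a nearest point of $\mathbb R\Omega$ and keep the bias $b_j+z_j\cdot p$. By Lemma C.2, the resulting function lies in $V(f^*)$. On $K$, it differs from $F_\theta(\cdot,p)$ by at most
$$R\sum_j|v_j|\operatorname{dist}(w_j,\mathbb R\Omega)\le R\,\Psi(\mathfrak m_\theta)=o_P(1).$$
This bound does not depend on $p$. ∎
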